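\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assum}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem*{fact}{Self-normalized bound}

\newcommand{\SCOUT}{\texttt{SCOUT}}
\newcommand{\Reg}{\texttt{Regret}}
\newcommand{\perr}{p_{\mathrm{err}}}
\newcommand{\opt}{^\star}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\lmin}{\lambda_{\min}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{Two Thresholds per Round:\\ a Short Proof of No-Regret Safe Online Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learner sees patients one at a time and either pays for a test or predicts the
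outcome, which follows an unknown logistic model. Baharav, Dragazis and Pacchiano
showed that their algorithm \SCOUT{} keeps its running error rate below $\alpha$
with probability $1-\delta$, using $\widetilde O(\sqrt T)$ more tests than an
oracle. We give a short proof of this theorem, for the same algorithm and
assumptions. The proof examines the empirical error only at the true parameter and
at two deterministic thresholds per round. It needs no covering argument and no
stability estimate for the optimal threshold. It also gives a smaller leading
constant, and bounds the expected regret without conditioning on a good event. Both
the original constant and ours depend on the oracle's threshold, although the
original statement calls its constant absolute. We show that no constant
independent of the instance is possible for \SCOUT.
\end{abstract}

\section{INTRODUCTION}

A screening program that learns as it operates must ration its tests. A test gives
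a correct diagnosis and a new training example, but it is costly. A prediction is
free, but only a small fraction of diagnoses may be wrong.
\citet{baharav} model this problem with logistic labels and require that, with
probability $1-\delta$, the running error rate never exceed $\alpha$. Their main
theorem says that the algorithm \SCOUT{} meets this requirement, and that its
expected number of tests exceeds an oracle's by at most
\begin{equation}\label{eq:target}
  T_0+\tilde C\,\frac Mm\sqrt{\frac{dT\log(T/\delta)}{p\opt\lambda_0}} .
\end{equation}
Here $m$ and $M$ bound the context density, $p\opt$ is the oracle's testing rate,
$\lambda_0$ measures the spread of the contexts it tests, and $T_0$ is a burn-in
time.

The original proof uses about two dozen lemmas. It estimates the error probability
uniformly over a net of parameters and thresholds, moves between quantized and
exact thresholds, and studies spherical segments through the Beta distribution to
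show that the optimal threshold is stable in $\alpha$. This leads us to ask:
\begin{center}
\emph{Can the same guarantee be proved without uniform estimation\\
and without stability of the optimal threshold?}
\end{center}
It can, for two reasons. First, the estimated parameter can be exchanged for the
true one \emph{under the empirical distribution}, before any concentration is used.
What remains is a monotone function of one variable, which we need to control at
only two deterministic points. Second, the distance between two thresholds is
irrelevant; only the probability mass between them costs tests. Every prediction is
wrong with probability at least $1/(1+e)$, so giving up $\gamma$ of the error budget
raises the testing rate by at most $(1+e)\gamma$.

Theorem~\ref{thm:main} establishes \eqref{eq:target} with $T_0=2$ and
$\tilde C\le 6100/\tau\opt$, where $\tau\opt\in(0,1]$ is the oracle's threshold.
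The original statement needs one correction. It describes $\tilde C$ as an absolute
constant whose value is given in the proof, but that value, $4992\,C_2/C_1$ in
Appendix~D of the arXiv version, has $C_1\le\tau\opt/2$ and
$C_2\ge 8/(\tau\opt)^2$. It is therefore at least $79872/(\tau\opt)^3$, which
exceeds ours on every instance. We do not prove \eqref{eq:target} with $\tilde C$
independent of the instance, because that statement is false
(Proposition~\ref{prop:sharp}).

\section{RELATED WORK}

The closest work is \citet{baharav}, whose proof is the only earlier one we know.
The problem and the algorithm are theirs. We also keep three of their ideas: the
perturbation inequality \eqref{eq:perturb}, the proof of safety by comparison with a
slightly stricter oracle, and the observation that a pessimistic learner inherits
the oracle's samples. We prove everything that we use from their paper. The
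difference lies in how the learned rule is compared with the oracle, and in how this
comparison is turned into a count of tests.

A second related line is \emph{classification with a reject option}. The exchange
rate between errors and rejections, which underlies Lemma~\ref{lem:mass}(a), goes
back to \citet{chow}. \citet{denis} and \citet{shekhar} calibrate a plug-in
rejection threshold on unlabeled data, and the latter also widen the rejection
region by a uniform bound on the estimation error. Those works treat batch data and
constrain the rejection rate. Here the constraint is on the errors, and the rule
itself determines which labels are seen.

Finally, we borrow from the \emph{bandit} literature. Lemma~\ref{lem:conf} follows
the argument of \citet{filippi} and \citet{faury}, keeping track of some slack in
the confidence radius. Lemma~\ref{lem:good}(b) charges each sample size for the time
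spent waiting for the next sample, in the spirit of the analysis of Thompson
sampling by \citet{agrawal}. The second-moment calculation in
Lemma~\ref{lem:good}(c) is standard.

\section{PRELIMINARIES}

\textbf{Notation.} We write $\|x\|$ for the Euclidean norm,
$\|x\|_A^2=x^\top Ax$, and $a_+=\max\{a,0\}$. Let $\mu(z)=1/(1+e^{-z})$ and
$h(s)=1/(1+e^s)$. On $[0,1]$, the function $h$ is $1$-Lipschitz with values in
$[1/(1+e),1/2]$. Let
\[
  \phi(s)\propto(1-s^2)^{(d-1)/2},\qquad 0\le s\le 1,
\]
be the density of $|U_1|$ when $U$ is uniform on the unit ball of $\R^d$. Since
$\phi$ is a nonincreasing density on $[0,1]$, we have $\phi(s)\le1/s$ and
$\int_0^s\phi\ge s$.

\subsection{Problem Definition}

The pairs $(X_t,Y_t)$ are independent copies of $(X,Y)$. The context $X$ has an
unknown density $P$ on the unit ball, and $Y\in\{0,1\}$ satisfies
$\P(Y=1\mid X)=\mu(X^\top\theta\opt)$ for an unknown unit vector $\theta\opt$.
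After seeing $X_t$, the learner either tests ($Z_t=1$) and outputs $\hat Y_t=Y_t$,
or does not test ($Z_t=0$) and outputs a guess $\hat Y_t$ without seeing $Y_t$. Fix
$\alpha\in[0,1]$ and $\delta\in(0,1)$, and put $\delta'=\delta/7$.

\begin{defn}
A learner is $(\alpha,\delta)$-safe if, with probability at least $1-\delta$, we
have $\sum_{s\le t}\ind{\hat Y_s\ne Y_s}\le\alpha t$ for all $t\le T$.
\end{defn}

\subsection{Baseline policy}

For $\|\theta\|\le1$ and a distribution $Q$ on the unit ball, define
\begin{align*}
  \perr(\theta,Q,\tau)&=\int h(|x^\top\theta|)\,\ind{|x^\top\theta|>\tau}\,Q(dx),\\
  \tau\opt(\theta,Q,a)&=\min\{\tau\ge0:\perr(\theta,Q,\tau)\le a\}.
\end{align*}
As a function of $\tau$, $\perr$ is nonincreasing and right-continuous, and it
vanishes at $1$. So the minimum exists for $a\ge0$. For $a<0$ we set it to $\infty$,
which means that every context is tested.

Let $S=|X^\top\theta\opt|$, $S_t=|X_t^\top\theta\opt|$ and
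$\tau\opt=\tau\opt(\theta\opt,P,\alpha)$. The oracle tests according to
$Z_t\opt=\ind{S_t\le\tau\opt}$, and otherwise guesses
$Y_t\opt=\ind{X_t^\top\theta\opt>0}$. We set
\[
  p\opt=\P(S\le\tau\opt),\qquad \Reg(T)=\E\sum_{t=1}^T(Z_t-p\opt).
\]
The two assumptions of \citet{baharav} are in force throughout.

\begin{assum}\label{as:p} $p\opt>0$.\end{assum}
\begin{assum}\label{as:density} $0<m\le P(x)\le M<\infty$ on the unit ball.\end{assum}

Let $\lambda_0=\lmin(\E[XX^\top\mid S\le\tau\opt])$, and abbreviate
\[
  r=M/m,\qquad \Sigma=\E\big[XX^\top\ind{S\le\tau\opt}\big],\qquad
  \nu=\lmin(\Sigma)=p\opt\lambda_0 .
\]
We have $\nu\le1$, and $\nu>0$ because hyperplanes have probability zero.

The true error curve $R(\tau)=\perr(\theta\opt,P,\tau)$ is continuous and strictly
decreasing on $[0,1]$, with $R(1)=0$. Assumption~\ref{as:p} gives $\tau\opt>0$, so
$R(\tau\opt)=\alpha$. Hence $R$ has an inverse $R^{-1}:[0,\alpha]\to[\tau\opt,1]$.
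The next lemma, proved in Appendix~\ref{app:baseline}, contains all the geometry
that we need.

\begin{lemma}\label{lem:mass}
\textup{(a)} For all $\gamma,w\ge0$,
\[
  \P\big(\tau\opt<S\le R^{-1}((\alpha-\gamma)_+)+w\big)
  \le(1+e)\gamma+r\phi(\tau\opt)w .
\]
\textup{(b)} If $\|\theta\|\le1$ and $0\le w\le1$, then
$\P(|X^\top\theta|\le w)\ge w/r$.
\end{lemma}

\subsection{Logistic Bandits tools}

Let $\mathcal I_t$ be the set of tested even rounds before $t$, and let
$N_t=|\mathcal I_t|$. The parameter set $\Theta$ may be either the unit ball or the
unit sphere. Fix $\kappa\in[(1+e)^2/e,\,6]$, so that $\mu'\ge1/\kappa$ on $[-1,1]$.
Put
\[
  V_t=\kappa I+\sum_{s\in\mathcal I_t}X_sX_s^\top,\qquad
  g_t(\theta)=\theta+\sum_{s\in\mathcal I_t}\mu(X_s^\top\theta)X_s .
\]
Let $\hat\theta_t$ maximize the log-likelihood of these samples minus
$\|\theta\|^2/2$. Its first-order condition is
$g_t(\hat\theta_t)=\sum_{s\in\mathcal I_t}Y_sX_s$. The estimate $\theta_t$ minimizes
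$\|g_t(\theta)-g_t(\hat\theta_t)\|_{V_t^{-1}}$ over $\Theta$, with ties broken by a
fixed rule. Its confidence radius is
\[
  b_t=\frac{B_t}{\sqrt{\lmin(V_t)}},\qquad
  B_t=2\kappa\left(1+\sqrt{\log\frac1{\delta'}
       +2d\log\Big(1+\frac{N_t}{\kappa d}\Big)}\right).
\]

\begin{lemma}\label{lem:conf}
For every integer $n\ge0$,
\[
  \P\big(\exists t:\ N_t\ge n\text{ and }\|\theta_t-\theta\opt\|>b_t\big)
  \le\delta'(1+n/\kappa)^{-3}.
\]
\end{lemma}

For $n=0$ this follows from the confidence bound that \citet{baharav} cite from
\citet{faury}. Appendix~\ref{app:good} derives the lemma from the self-normalized
bound of \citet{abbasi}, our only tool beyond elementary probability.

\section{ALGORITHM DESIGN}

We recall \SCOUT{} with its original tuning. Let $\hat P_t$ be the empirical
distribution of the $\lfloor t/2\rfloor$ contexts from odd rounds before $t$. Define
\[
  \alpha_t=\left(\alpha-\sqrt{\frac{\log(2t^2/\delta')}{2t}}\right)_+,\qquad
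  \zeta_t=\sqrt{\frac{(d+1)\log(t^2)+\log(\pi^2t^2/\delta')}{4t}} .
\]
\begin{center}
\fbox{\begin{minipage}{0.92\linewidth}
\textbf{\SCOUT} \citep{baharav}. Test in rounds $1$ and $2$. In each round $t\ge3$:
\begin{enumerate}
\item Compute $a_t=\alpha_t-\zeta_t-2b_t-t^{-2}$ and
      $\hat\tau_t=\tau\opt(\theta_t,\hat P_t,a_t)$.
\item Test if $|X_t^\top\theta_t|\le\tau_t$, where $\tau_t=\hat\tau_t+3b_t+t^{-2}$.
\item Otherwise, output $\hat Y_t=\ind{X_t^\top\theta_t>0}$.
\end{enumerate}
\end{minipage}}
\end{center}
The terms $t^{-2}$ pay for quantization in the original analysis. We keep them only
so that the algorithm is unchanged. The rule does not use $T$, so we may let it run
forever.

\section{THEORETICAL ANALYSIS}

We compare \SCOUT{} with rules that threshold the true score $S_t$. The comparison is
deterministic, and it involves the empirical error curve only at the true parameter:
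\[
  \hat R_t(\tau)=\perr(\theta\opt,\hat P_t,\tau).
\]

\begin{lemma}\label{lem:compare}
Let $t\ge3$ and $u\ge0$, and suppose that $\|\theta_t-\theta\opt\|\le b_t$.
\begin{enumerate}
\item[\textup{(a)}] If $\hat R_t(u)>a_t+b_t$, then $S_t\le u+b_t$ implies $Z_t=1$.
\item[\textup{(b)}] If $\hat R_t(u)\le a_t-b_t$, then $Z_t=1$ implies
  $S_t\le u+5b_t+t^{-2}$.
\item[\textup{(c)}] If $Z_t=0$, then $\hat Y_t=Y_t\opt$.
\end{enumerate}
\end{lemma}

For deterministic $u$, the value $\hat R_t(u)$ is an average of independent bounded
variables. Hoeffding's inequality gives, for $t\ge3$,
\begin{equation}\label{eq:hoeff}
  \P\big(\hat R_t(u)<R(u)-\zeta_t\big)\le\frac{\delta'}{t^2},\qquad
  \P\big(\hat R_t(u)>R(u)+\zeta_t\big)\le\frac{\delta'}{t^2}.
\end{equation}
Appendix~\ref{app:stability} proves both statements. In each round we use (a) at one
threshold, for safety, and (b) at another, for regret.

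\subsection{Defining a good event}

The first threshold is $u_t=R^{-1}(\alpha_t)\ge\tau\opt$.

\begin{defn}
A round $t\ge3$ is \emph{bad} if $\|\theta_t-\theta\opt\|>b_t$ or
$\hat R_t(u_t)<\alpha_t-\zeta_t$. All other rounds are \emph{good}. Let $K$ be the
total number of bad rounds. The good event is $\{K=0\}$.
\end{defn}

Since $\alpha_t-\zeta_t>a_t+b_t$, Lemma~\ref{lem:compare} shows that in every good
round
\begin{equation}\label{eq:pess}
  S_t\le u_t+b_t\ \Longrightarrow\ Z_t=1,
  \qquad\qquad Z_t=0\ \Longrightarrow\ \hat Y_t=Y_t\opt .
\end{equation}
Thus \SCOUT{} misses at most $K$ of the oracle's tests. The oracle's tests are
independent across rounds, so a variance calculation suffices to show that $V_t$
grows. The details are in Appendix~\ref{app:good}.

\begin{lemma}\label{lem:good}
\textup{(a)} $\P(K>0)\le2\delta'$.\quad
\textup{(b)} $\E K\le2r$.\quad
\textup{(c)} For $t\ge3$,
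\[
  \P\big(\lmin(V_t)<\nu t/16\big)\le\frac{48rd}{\nu t}.
\]
\end{lemma}

\subsection{Safety Analysis}

On the good event, \eqref{eq:pess} shows that every mistake of \SCOUT{} is also a
mistake of the oracle with threshold $u_t$. The mistakes of that oracle are
independent and have probabilities $\alpha_t$. This gives the next lemma
(Appendix~\ref{app:safety}).

\begin{lemma}\label{lem:safe}
\SCOUT{} is $(\alpha,3\delta')$-safe.
\end{lemma}

\subsection{Regret Analysis}

Lemma~\ref{lem:compare}(b) confines the excess tests to a deterministic band of
scores, and Lemma~\ref{lem:mass}(a) bounds the mass of that band. Summing over the
rounds proves the main theorem (Appendix~\ref{app:regret}).

\begin{thm}\label{thm:main}
Let $\tilde C=6100\max\{1,\phi(\tau\opt)\}$, which is at most $6100/\tau\opt$.
\SCOUT{} is $(\alpha,\delta)$-safe, and for every $T\ge1$,
\[
  \Reg(T)\ \le\ \E\sum_{t=1}^TZ_t(1-Z_t\opt)\ \le\
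  2+\tilde C\,\frac Mm\sqrt{\frac{dT\log(T/\delta)}{p\opt\lambda_0}} .
\]
\end{thm}

The original proof bounds the excess tests conditionally on an event of probability
at least $1-6\delta'\ge1/7$. The middle sum above is nonnegative, so the conditional
statement follows at the cost of a factor $7$, which still leaves a smaller constant
than the original. Appendix~\ref{app:regret} also gives the high-probability form of
\eqref{eq:target}.

\section{SHARPNESS OF THE CONSTANT}

\SCOUT{} widens its testing region by a multiple of $b_t$, and so it pays in
proportion to the density of $S$ at $\tau\opt$. The following result makes this
precise. It is proved in Appendix~\ref{app:sharp} and is not used in the proof of
Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:sharp}
Let $P$ be uniform, so that $M=m$, and fix $d,\alpha,\delta$ with $0<\tau\opt<1$.
There are random variables $\Delta_T$ with $\E|\Delta_T|\to0$ such that
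\[
  \sum_{t=1}^T(Z_t-p\opt)\ \ge\ \big(2\phi(\tau\opt)-\Delta_T\big)
  \sqrt{\frac{dT\log T}{p\opt\lambda_0}} .
\]
For $d\ge2$ and $\alpha=R(d^{-1/2})$, we have
$\phi(\tau\opt)\ge\sqrt{2(d-1)/(\pi e)}$. Hence \eqref{eq:target} cannot hold with a
universal $\tilde C$ and with $T_0$ independent of $T$.
\end{proposition}

\section{DISCUSSION}

The guarantee for \SCOUT{} rests on one pointwise inequality, the monotonicity of
the error curve, and the exchange rate between errors and tests. The proof never
bounds the slope of $R^{-1}$, which is the purpose of the longest part of the
original analysis.

Proposition~\ref{prop:sharp} concerns this particular algorithm and is not a lower
bound for the problem. It suggests that a better dependence on the dimension should
be sought by reducing the buffer $3b_t$. The case $p\opt=0$, raised by
\citet{baharav}, lies outside our argument, because the oracle then supplies no
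samples.

\appendix
\section*{Appendix}

\section{Baseline policy}\label{app:baseline}

\begin{proof}[Proof of Lemma~\ref{lem:mass}]
Since $P$ integrates to one, the uniform density on the ball lies in $[m,M]$. So $P$
is within a factor $r$ of it. For each unit vector $\theta$, the density of
$|X^\top\theta|$ therefore lies between $\phi/r$ and $r\phi$.

(a) Put $v=R^{-1}((\alpha-\gamma)_+)\ge\tau\opt$. Then
\[
  \gamma\ \ge\ R(\tau\opt)-R(v)=\E\big[h(S)\ind{\tau\opt<S\le v}\big]
  \ \ge\ \frac{\P(\tau\opt<S\le v)}{1+e}.
\]
Also $\P(v<S\le v+w)\le r\phi(\tau\opt)w$, because $\phi$ is nonincreasing.

(b) For a unit vector the probability is at least $r^{-1}\int_0^w\phi\ge w/r$.
Shortening $\theta$ only enlarges the event.
\end{proof}

\section{Stability of error estimates}\label{app:stability}

\begin{proof}[Proof of Lemma~\ref{lem:compare}]
If $\|\theta-\theta'\|\le b$, then $x^\top\theta$ and $x^\top\theta'$ differ by at
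most $b$ on the unit ball. Hence $|x^\top\theta|>\tau+b$ implies
$|x^\top\theta'|>\tau$, and $h(|x^\top\theta|)\le h(|x^\top\theta'|)+b$.
Integrating against $\hat P_t$ gives
\begin{equation}\label{eq:perturb}
  \perr(\theta,\hat P_t,\tau+b)\le\perr(\theta',\hat P_t,\tau)+b .
\end{equation}

(a) We may assume $\hat\tau_t<\infty$. By \eqref{eq:perturb},
$\hat R_t(\hat\tau_t+b_t)\le a_t+b_t<\hat R_t(u)$. Monotonicity gives
$u<\hat\tau_t+b_t$. So $S_t\le u+b_t$ implies
$|X_t^\top\theta_t|\le u+2b_t<\tau_t$.

(b) By \eqref{eq:perturb},
$\perr(\theta_t,\hat P_t,u+b_t)\le\hat R_t(u)+b_t\le a_t$, so
$\hat\tau_t\le u+b_t$. If $Z_t=1$, then $S_t\le\tau_t+b_t\le u+5b_t+t^{-2}$.

(c) If $Z_t=0$, then $|X_t^\top\theta_t|>b_t$, so $X_t^\top\theta_t$ and
$X_t^\top\theta\opt$ have the same sign.
\end{proof}

\begin{proof}[Proof of \eqref{eq:hoeff}]
By Hoeffding's inequality, an average of $n$ independent variables in $[0,\ell]$
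deviates from its mean by more than $z$ in a given direction with probability at
most $\exp(-2nz^2/\ell^2)$. Here $\ell=1/2$ and $n\ge(t-1)/2$. If $\zeta_t\ge1/2$,
both events are empty. Otherwise each has probability at most
\[
  \exp\big(-4(t-1)\zeta_t^2\big)\le\exp\big(1-4t\zeta_t^2\big)
  \le\frac{e\delta'}{\pi^2t^2}\le\frac{\delta'}{t^2}.\qedhere
\]
\end{proof}

\section{Good event proof}\label{app:good}

\subsection{The confidence radius}

\begin{fact}[{\citealp[Theorem~1]{abbasi}}]
Let $(\mathcal F_s)$ be a filtration. Let $x_s\in\R^d$ be
$\mathcal F_{s-1}$-measurable, and let $\varepsilon_s\in\R$ be
$\mathcal F_s$-measurable with
$\E[e^{z\varepsilon_s}\mid\mathcal F_{s-1}]\le e^{z^2\sigma^2/2}$ for all $z\in\R$.
Put $V_t=\kappa I+\sum_{s<t}x_sx_s^\top$ and $A_t=\sum_{s<t}\varepsilon_sx_s$. For
each $\eta\in(0,1)$, with probability at least $1-\eta$,
\[
  \|A_t\|_{V_t^{-1}}^2\le\sigma^2\big(\log\det(V_t/\kappa)+2\log(1/\eta)\big)
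  \quad\text{for all }t.
\]
\end{fact}

\begin{proof}[Proof of Lemma~\ref{lem:conf}]
Take $x_s=\ind{s\text{ even}}Z_sX_s$ and
$\varepsilon_s=Y_s-\mu(X_s^\top\theta\opt)$. Let $\mathcal F_{s-1}$ be generated by
$X_s$ and the first $s-1$ pairs. Conditionally, $\varepsilon_s$ is centered and lies
in an interval of length one, so we may take $\sigma=1/2$.

Since $\mu'\ge1/\kappa$ on $[-1,1]$, we have
$\|\theta_t-\theta\opt\|_{V_t}^2\le
\kappa(\theta_t-\theta\opt)^\top(g_t(\theta_t)-g_t(\theta\opt))$.
Cauchy--Schwarz, the minimizing property of $\theta_t$, and the identity
$g_t(\hat\theta_t)-g_t(\theta\opt)=A_t-\theta\opt$ give, in turn,
\[
  \|\theta_t-\theta\opt\|_{V_t}
  \le\kappa\|g_t(\theta_t)-g_t(\theta\opt)\|_{V_t^{-1}}
  \le2\kappa\|g_t(\hat\theta_t)-g_t(\theta\opt)\|_{V_t^{-1}}
  \le2\kappa\big(1+\|A_t\|_{V_t^{-1}}\big).
\]
Let $D_t=d\log(1+N_t/(\kappa d))$. The AM--GM inequality gives
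$\log\det(V_t/\kappa)\le D_t$. When $N_t\ge n$, Bernoulli's inequality gives
$\log(1+n/\kappa)\le D_t$. Choose $\eta=\delta'(1+n/\kappa)^{-3}$. With probability
at least $1-\eta$, every $t$ with $N_t\ge n$ then satisfies
\[
  \|A_t\|_{V_t^{-1}}^2\le\tfrac14\big(7D_t+2\log(1/\delta')\big)
  \le2D_t+\log(1/\delta').
\]
For these $t$ we obtain $\|\theta_t-\theta\opt\|_{V_t}\le B_t$, and hence
$\|\theta_t-\theta\opt\|\le b_t$.
\end{proof}

\subsection{Bad rounds and the design matrix}

\begin{proof}[Proof of Lemma~\ref{lem:good}]
(a) By \eqref{eq:hoeff}, the expected number of rounds $t\ge3$ with
$\hat R_t(u_t)<\alpha_t-\zeta_t$ is at most $\sum_{t\ge3}\delta'/t^2\le\delta'$.
Combine this with Lemma~\ref{lem:conf} at $n=0$.

(b) Let $F_{t,n}=\{N_t=n,\ \|\theta_t-\theta\opt\|>b_t\}$, an event determined
before $X_t$ is drawn. On this event $\lmin(V_t)\le\kappa+n$, so
$b_t\ge(1+n/\kappa)^{-1/2}$. \SCOUT{} always tests when
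$|X_t^\top\theta_t|\le b_t$, so Lemma~\ref{lem:mass}(b) gives
\[
  \P(F_{t,n})\le r(1+n/\kappa)^{1/2}\,\P(F_{t,n}\cap\{Z_t=1\}).
\]
A test in an even round increases $N_t$. For fixed $n$, the events on the right are
therefore disjoint as $t$ ranges over the even rounds, and Lemma~\ref{lem:conf}
bounds the probability of their union. Moreover $F_{2j-1,n}=F_{2j,n}$, since these
two rounds use the same labeled samples. Thus
\[
  \sum_{t,n}\P(F_{t,n})\le2r\delta'\sum_{n\ge0}(1+n/\kappa)^{-5/2}
  \le2r\delta'(1+2\kappa/3)\le10r\delta'.
\]
Adding the count from (a) gives $\E K\le11r\delta'\le2r$.

(c) There are $k\ge t/4$ even rounds before $t$. Let
$H_t=\sum_{s<t,\ s\text{ even}}Z_s\opt X_sX_s^\top$. By \eqref{eq:pess},
$\lmin(V_t)\ge\lmin(H_t)-K$. The vectors $W_s=Z_s\opt\Sigma^{-1/2}X_s$ are i.i.d.,
with $\E W_sW_s^\top=I$ and $\|W_s\|^2\le1/\nu$. In the Frobenius norm, therefore,
\[
  \E\big\|\Sigma^{-1/2}H_t\Sigma^{-1/2}-kI\big\|_F^2\le k\,\E\|W_1\|^4\le kd/\nu .
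\]
If this norm is at most $k/2$, then $H_t\succeq k\Sigma/2$. If also $K\le k\nu/4$,
then $\lmin(V_t)\ge k\nu/4\ge\nu t/16$. By Markov's inequality and (b), one of these
two conditions fails with probability at most $(4d+8r)/(k\nu)\le48rd/(\nu t)$.
\end{proof}

\section{Safety analysis}\label{app:safety}

\begin{proof}[Proof of Lemma~\ref{lem:safe}]
The variables $\xi_s=\ind{S_s>u_s,\ Y_s\ne Y_s\opt}$ are independent, with means
$R(u_s)=\alpha_s$. The sequence $\alpha_s$ is nondecreasing, because
$\log(2s^2/\delta')/s$ decreases on $[1,\infty)$ when $2/\delta'>e^2$. If
$\alpha_t=0$, then $\xi_1,\dots,\xi_t$ vanish almost surely. Otherwise Hoeffding's
inequality gives
\[
  \P\Big(\sum_{s\le t}\xi_s>\alpha t\Big)\le e^{-2t(\alpha-\alpha_t)^2}
  =\frac{\delta'}{2t^2}.
\]
These probabilities sum to at most $\delta'$. On $\{K=0\}$, \eqref{eq:pess} gives
$\ind{\hat Y_s\ne Y_s}\le\xi_s$ for all $s$. A union bound with
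Lemma~\ref{lem:good}(a) finishes the proof.
\end{proof}

\section{Regret analysis}\label{app:regret}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Safety follows from Lemma~\ref{lem:safe}. The first inequality holds because
$Z_t-Z_t\opt\le Z_t(1-Z_t\opt)$. For the second we may assume $T\ge3$. For
$3\le t\le T$, put
\[
  L=\log(T/\delta)\ge1,\qquad \rho_t=\sqrt{\frac{dL}{\nu t}},\qquad
  \beta_t=144\rho_t,\qquad v_t=R^{-1}\big((\alpha-4\beta_t)_+\big).
\]
The definitions give $B_t\le12(1+\sqrt{2L+2dL})\le36\sqrt{dL}$, as well as
$4t\zeta_t^2\le10dL$ and $2t(\alpha-\alpha_t)^2\le5L$. Since $\nu\le1$,
\begin{equation}\label{eq:slack}
  (\alpha-\alpha_t)+2\zeta_t+t^{-2}\le7\rho_t\le\beta_t .
\end{equation}

Let $E_t$ be the event that round $t$ is good, that $\lmin(V_t)\ge\nu t/16$, and
that $\hat R_t(v_t)\le R(v_t)+\zeta_t$. On $E_t$ we have $b_t\le\beta_t$, and we
claim that
\begin{equation}\label{eq:band}
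  Z_t\le\ind{S_t\le v_t+6\beta_t}.
\end{equation}
If $4\beta_t\ge\alpha$, then $v_t=1$ and the claim is trivial. Otherwise
\eqref{eq:slack} gives
\[
  \hat R_t(v_t)\le\alpha-4\beta_t+\zeta_t
  \le\alpha_t-\zeta_t-3\beta_t-t^{-2}\le a_t-b_t,
\]
and Lemma~\ref{lem:compare}(b) proves the claim.

Let $c=\max\{1,\phi(\tau\opt)\}$. By Lemma~\ref{lem:mass}(a),
\begin{equation}\label{eq:bandmass}
  \P(\tau\opt<S_t\le v_t+6\beta_t)\le4(1+e)\beta_t+6rc\beta_t
  \le21rc\beta_t=3024\,rc\rho_t .
\end{equation}
Lemma~\ref{lem:good}(c) and the inequality $\min\{1,x\}\le\sqrt x$ give
$\P(\lmin(V_t)<\nu t/16)\le7r\rho_t$. With \eqref{eq:hoeff}, this shows that
$\P(E_t^c)\le\P(t\text{ is bad})+7r\rho_t+\delta'/t^2$. We now sum over $t$, using
\eqref{eq:band}, \eqref{eq:bandmass}, $\E K\le2r$ and
$\sum_{t\le T}t^{-1/2}\le2\sqrt T$:
\[
  \E\sum_{t=3}^TZ_t(1-Z_t\opt)\le3031\,rc\sum_{t=3}^T\rho_t+2r+\delta'
  \le6100\,rc\sqrt{\frac{dTL}{\nu}} .
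\]
The first two rounds add at most $2$.
\end{proof}

\paragraph{The high-probability form.}
By the strong law of large numbers, $H_t/t\to\Sigma/2$ almost surely. So there is a
$T_0\ge2$, independent of $T$, such that with probability at least $1-\delta'$ we
have $\lmin(H_t)\ge\nu t/16$ for all $t>T_0$. By Lemma~\ref{lem:good}(a) and
\eqref{eq:hoeff}, all the events $E_t$ with $T_0<t\le T$ then hold with probability
at least $1-4\delta'$. The indicators on the right of \eqref{eq:band} are
independent. With probability at least $1-\delta'$, their sum exceeds its mean by at
most $\sqrt{T\log(1/\delta')/2}\le\sqrt{TL}$. By \eqref{eq:bandmass}, the realized
excess $\sum_{t\le T}(Z_t-p\opt)$ is thus at most \eqref{eq:target} with probability
at least $1-\delta$, for the $\tilde C$ of Theorem~\ref{thm:main}.

\section{Sharpness of the constant}\label{app:sharp}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
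Put $w_t=\sqrt{d\log t/(\nu t)}$. We first show that $\P(b_t<w_t)\to0$. We have
\[
  \lmin(V_t)\le\kappa+\lmin(H_t)+\sum_{s<t}Z_s(1-Z_s\opt).
\]
Here $\lmin(H_t)/t\to\nu/2$ almost surely, and the last sum has mean $o(t)$ by
Theorem~\ref{thm:main}. Together with Lemma~\ref{lem:good}(c), this gives
$\nu t/16\le\lmin(V_t)\le\nu t$ with probability tending to one. On that event
$N_t\ge\nu t/16-\kappa$. For large $t$ it follows that $B_t\ge\sqrt{d\log t}$, and
hence $b_t\ge w_t$.

By \eqref{eq:pess} and $u_t\ge\tau\opt$,
\[
  \sum_{t\le T}(Z_t-p\opt)\ge
  \sum_{t\le T}\big(\ind{S_t\le\tau\opt+w_t}-p\opt\big)
  -\sum_{t\le T}\ind{b_t<w_t}\ind{\tau\opt<S_t\le\tau\opt+w_t}-K .
\]
The score $S$ has density $\phi$, and $\sum_{t\le T}w_t\sim2Tw_T$. So the first sum
on the right has mean $(2\phi(\tau\opt)+o(1))Tw_T$. Its variance is at most
$T=o((Tw_T)^2)$. The second sum has mean $o(Tw_T)$, because $b_t$ is independent of
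$X_t$ and $\P(b_t<w_t)\to0$. Finally, $\E K\le2$. Since
$Tw_T=\sqrt{dT\log T/\nu}$, this proves the lower bound.

For $d\ge2$ and $\alpha=R(d^{-1/2})$ we have $\tau\opt=d^{-1/2}$, and
\[
  \phi(\tau\opt)=\frac{(1-1/d)^{(d-1)/2}}{\int_0^1(1-s^2)^{(d-1)/2}\,ds}
  \ge\frac{e^{-1/2}}{\int_0^\infty e^{-(d-1)s^2/2}\,ds}
  =\sqrt{\frac{2(d-1)}{\pi e}} .
\]
Letting $T\to\infty$ in \eqref{eq:target} forces $\tilde C\ge2\phi(\tau\opt)$, which
is unbounded in $d$.
\end{proof}

\end{document}
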